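# Characterization of sequentially matching priors on compact spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a compact transformation model, the invariant prior makes highest posterior density regions exact confidence sets at every level and every sample size. This remains true when sampling is stopped according to the sizes of the regions seen so far. We call a prior with this coverage guarantee *sequentially matching*, and we determine which models have one. We assume independent sampling from an identifiable model with a compact connected parameter space, a positive continuous likelihood, and an exponential moment for log-likelihood ratios. A sequentially matching prior then exists if and only if each spectral truncation of the log-likelihood is adapted to an equidistant foliation of a Euclidean space: the parameter is uniform on one leaf, and the base measure is uniform along all leaves. The prior is unique, and in regular models it is Jeffreys' prior. The leaves need not be group orbits, and there are $d$-dimensional examples whose symmetry group has dimension $O(\log^2 d)$. A transitive symmetry group exists exactly when coverage can also be made exact conditionally on the sizes of the regions from all subsamples.

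## 1. Introduction

A matching prior is one whose credible regions are also confidence sets of the same level. The most complete agreement of this kind occurs in transformation models. There the right Haar prior matches for all equivariant regions, at all levels and sample sizes, and conditionally on the maximal invariant (Stein, 1965; Hora and Buehler, 1966; Chang and Villegas, 1986; Severini et al., 2002). This paper concerns the converse question. What does such complete agreement force on a model?

Three bodies of work bear on the question. The first is asymptotic. It begins with Welch and Peers (1963) and is surveyed by Datta and Mukerjee (2004). For predictive regions, Sweeting (2008) finds that asymptotic matching at all levels can occur outside transformation models, but appears to be rare there.

The second fixes a level and a sample size. Müller and Norets (2016) obtain matching priors on finite parameter spaces by a fixed-point argument. Duanmu, Roy and Smith (2020) obtain them on compact spaces, for suitably continuous families of regions. No symmetry is needed, but the prior may change with the level and the sample size. Duanmu et al. point out that they have no corresponding necessary conditions.

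The third seeks necessary conditions. Lindley (1958) showed that, for a real parameter and a real sufficient statistic, the fiducial distribution is a posterior only in transformed location models. Fraser (2011) argues that agreement between Bayes and confidence is essentially confined to location structure.

We give a necessary and sufficient condition for the highest posterior density (HPD) regions of a single prior to keep their coverage at all levels, when the sample size may be chosen by watching the sizes of the regions. The parameter space is compact and connected. The sample space is arbitrary, and we assume neither differentiability nor a finite-dimensional sufficient statistic.

The structure that emerges is a partition of Euclidean space into equidistant submanifolds. The orbits of a compact orthogonal group form such a partition, but there are others (Ferus et al., 1981; Radeschi, 2014). Our proof converts the coverage requirement into an algebra of polynomials closed under the Laplacian. We then apply the correspondence of Mendes and Radeschi (2020, 2023) between such algebras and equidistant partitions.

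## 2. Methodological questions

Duanmu et al. ask whether matching priors should be expected to exist, and where they should be sought. Suppose the prior must be chosen before the level and the sample size, and must tolerate sampling until a target precision is reached. Under Assumption 1 below, both questions then have definite answers.

Existence is exceptional. It fails for every model with discrete data. For a curved exponential family, it forces the parameter space to be a closed real algebraic manifold. When the prior exists there is only one candidate, which gives equal mass to all Hellinger balls of equal radius.

The usual explanation by symmetry is nevertheless incomplete. Theorem 2 identifies a stronger coverage requirement that is equivalent to transitive symmetry, and Theorem 4 shows that the two requirements are far apart.

## 3. Confidence sets and credible regions

### 3.1. Models and preliminaries

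Let $X_1,X_2,\dots$ be independent draws from $P_\theta$, which has a jointly measurable density $q(\theta,x)$ with respect to a $\sigma$-finite measure $\nu$.

**Assumption 1.** The parameter space $\Theta$ is a compact connected metric space with more than one point. The density $q$ is positive and is continuous in $\theta$. The map $\theta\mapsto P_\theta$ is injective. For some $\varepsilon>0$,
$$\sup_\theta \mathbb E_\theta\Big[\max_{\theta',\theta''}\{q(\theta',X)/q(\theta'',X)\}^{\varepsilon}\Big]<\infty .$$

An HPD region depends on the measure with respect to which densities are taken. We allow any Borel probability measure $\lambda$ with full support on $\Theta$, and call it the *reference measure*. Define
$$\ell_x(\theta)=\log q(\theta,x)-\int\log q(\cdot,x)\,d\lambda,\qquad Q(dx)=c^{-1}\exp\Big(\int\log q(\cdot,x)\,d\lambda\Big)\nu(dx),$$
where $c$ normalizes $Q$. Then
$$P_\theta(dx)=c\,e^{\ell_x(\theta)}Q(dx). \tag{1}$$
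Write $\mathbb E$ for expectation under $Q$, and $\ell$ for the random function $\ell_X$. Jensen's inequality gives $cQ\le\int P_\theta\,\lambda(d\theta)$, so $\mathbb E\exp(\varepsilon\|\ell\|_\infty)<\infty$.

The continuous kernel $C(\theta,\theta')=\mathbb E[\ell(\theta)\ell(\theta')]$ defines a positive compact operator on $L^2(\lambda)$. Let $\kappa_1>\kappa_2>\cdots$ be its distinct positive eigenvalues, of which there may be finitely many. Let $\Pi_a$ be the projection onto the eigenspace of $\kappa_a$.

The first $j$ eigenspaces span a finite-dimensional Euclidean space $V_j$ of continuous functions. Define $\zeta_j:\Theta\to V_j$ by $\langle h,\zeta_j(\theta)\rangle=h(\theta)$ for $h\in V_j$. The *spectral truncation* $\ell^j$ is the projection of $\ell$ onto $V_j$, so $\ell^j(\theta)=\langle\ell^j,\zeta_j(\theta)\rangle$. By Mercer's theorem,
$$\sup_\theta\mathbb E\{\ell^j(\theta)-\ell(\theta)\}^2\to0 . \tag{2}$$
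If there are finitely many eigenvalues, the last truncation equals $\ell$ almost surely.

### 3.2. HPD regions and sequentially matching priors

Let the prior have density $\pi$ with respect to $\lambda$. Let $f_n$ be the posterior density after $n$ observations, and let $G_n(y)$ be the posterior probability of $\{f_n\le y\}$. With $\xi$ uniform on $[0,1]$ and independent of the data, put
$$u_n(\theta)=(1-\xi)\,G_n(f_n(\theta)-)+\xi\,G_n(f_n(\theta)),\qquad \tau_{n,\alpha}=\{\theta:u_n(\theta)>\alpha\}.$$
This is the HPD region of level $1-\alpha$, with ties broken at random. Its *size* $v_n(\alpha)$ is $\lambda(\tau_{n,\alpha})$ averaged over $\xi$. Let $\mathcal G_n$ be the $\sigma$-field generated by the functions $v_1,\dots,v_n$.

**Definition 1.** A prior is *sequentially matching* for $\lambda$ if
$$P_\theta(\theta\in\tau_{N,\alpha})\ge1-\alpha$$
for all $\theta\in\Theta$, all $\alpha\in(0,1)$, and all bounded $(\mathcal G_n)$-stopping times $N\ge1$.

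Constant $N$ gives ordinary matching. Another permitted rule is to sample until the 95% region is small enough or a budget is exhausted.

### 3.3. Equidistant foliations

**Definition 2.** An *equidistant foliation* of a Euclidean space $V$ is a partition into compact smooth embedded submanifolds, called *leaves*, with two properties. The origin is a leaf, and for any leaves $L,L'$ the distance from $y\in L$ to $L'$ does not depend on $y$.

A leaf may be disconnected, provided its components have equal dimension. Different leaves may have different dimensions. In geometry these partitions are called infinitesimal manifold submetries.

Write $U_y$ for the uniform distribution, that is, normalized volume, on the leaf through $y$. A function is *basic* if it is constant on leaves. A measure is *leafwise uniform* if it is a mixture of the $U_y$.

**Example 1.** Concentric circles form an equidistant foliation of the plane, and the standard normal distribution is leafwise uniform. This is the structure of Fisher's model of a bivariate normal mean on a circle.

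## 4. Generic results: Necessary and sufficient conditions on compact spaces

**Theorem 1 (Main result).** *Suppose Assumption 1 holds, and fix a reference measure $\lambda$. The following are equivalent.*

1. *There is a sequentially matching prior for $\lambda$.*
2. *With prior density $\pi\equiv1$, we have $P_\theta(\theta\in\tau_{n,\alpha}\mid\mathcal G_n)=1-\alpha$ for all $\theta,n,\alpha$, and the law of $(v_1,\dots,v_n)$ does not depend on $\theta$.*
3. *For every $j$ there is an equidistant foliation of $V_j$ such that $\zeta_j$ maps $\lambda$ to the uniform distribution on one leaf, and the law of $\ell^j$ under $Q$ is leafwise uniform.*

*When these conditions hold, the sequentially matching prior is $\lambda$ itself.*

A *symmetry* of the model is a homeomorphism $g$ of $\Theta$ with the following property. For every $\theta$, the process $q(g\,\cdot,X)/q(g\theta,X)$ under $P_{g\theta}$ has the same law as $q(\cdot,X)/q(\theta,X)$ under $P_\theta$. The model is *homogeneous* if its symmetries act transitively. Every transformation model whose group is transitive on $\Theta$ is homogeneous.

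Let $\mathcal H_n$ be generated by the size functions of the HPD regions computed from all nonempty subsamples of $X_1,\dots,X_n$.

**Theorem 2.** *Suppose Assumption 1 holds. The model is homogeneous if and only if there are a reference measure and a prior such that $P_\theta(\theta\in\tau_{n,\alpha}\mid\mathcal H_n)=1-\alpha$ for all $\theta,n,\alpha$.*

## 5. Applications

### 5.1. Overview

We first identify the prior. We then specialize Theorem 1 to exponential families, where one foliation suffices. Finally, we give models that satisfy the conditions of Theorem 1 but not those of Theorem 2. Proofs are deferred to Section 12.

### 5.2. Identification of the prior

**Corollary 1.** *Suppose Assumption 1 holds and there is a sequentially matching prior for $\lambda$.*

1. *The $\lambda$-measure of a Hellinger ball depends only on its radius. No other reference measure has a sequentially matching prior.*
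2. *Suppose $\Theta$ is a closed manifold with a continuous positive definite Fisher metric, whose distance is uniformly asymptotic near the diagonal to a multiple of the Hellinger distance. Then $\lambda$ is Jeffreys' prior.*
3. *The law of $\ell$ has no atom other than possibly $0$. In particular, the sample space is uncountable.*

### 5.3. Application to curved exponential families

Let $P_\theta(dx)\propto e^{\langle\theta,x\rangle}\nu(dx)$ on $\mathbb R^p$, $p\ge 1$, where $\nu$ is not carried by an affine hyperplane. Let $\Theta$ be a compact connected subset of the interior of the natural parameter space, not contained in an affine hyperplane. Then Assumption 1 holds. Write $\bar\theta$ and $\Sigma$ for the mean and covariance of $\lambda$.

**Theorem 3.** *In this setting:*

1. *A sequentially matching prior for $\lambda$ exists if and only if $\mathbb R^p$ has an equidistant foliation such that $\Sigma^{-1/2}(\theta-\bar\theta)$ is uniform on a leaf when $\theta\sim\lambda$, and $\Sigma^{1/2}(X-\mathbb E_{\bar\theta}X)$ is leafwise uniform when $X\sim P_{\bar\theta}$.*
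2. *For $P_\theta=N(\theta,I)$, it exists if and only if $\theta-\bar\theta$ is uniform on a leaf of an equidistant foliation when $\theta\sim\lambda$. In that case, credible balls centred at the posterior mean, with ties randomized, also have exact coverage at every level and sample size.*

### 5.4. Matching with almost no symmetry

A *Clifford system* consists of symmetric $p\times p$ matrices $E_0,\dots,E_m$ with $E_iE_k+E_kE_i=2\delta_{ik}I$. Irreducible systems exist for each $m$, with $p=2\delta(m)$. Here $\delta(1),\dots,\delta(8)$ are $1,2,4,4,8,8,8,8$, and $\delta(m+8)=16\delta(m)$ (Ferus et al., 1981). In particular, $p\ge2^{m/2}$.

**Theorem 4.** *Take an irreducible Clifford system with $m\ge11$, and let*
$$\Theta=\{\theta\in\mathbb R^p:\ |\theta|=1,\ \theta^{\mathsf T}E_i\theta=0\text{ for }i=0,\dots,m\}.$$
*Then $\Theta$ is a connected manifold of dimension $d=p-m-2$. For the model $N(\theta,I)$, with uniform reference measure, the uniform prior is sequentially matching. The symmetry group is a compact Lie group of dimension at most $m(m+1)/2+3$. This bound is less than $d$ and is $O(\log^2d)$.*

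These manifolds, and their inhomogeneity, are due to Ferus et al. (1981).

## 6. Discussion

Under Assumption 1, conditioning on the precision of nested samples leads to equidistant foliations. Conditioning on the precision of all subsamples leads to groups.

Two restrictions should be kept in mind. First, the necessity proof uses stopping rules. We do not characterize the models that match at all levels and all fixed sample sizes only. Second, compactness excludes improper priors. Location-scale models suggest that a noncompact theory would need a different geometry.

## 7. Guide to supplementary material

Section 8 reduces sequential matching to a property of the log-likelihood random walk, which we call balance. Section 9 shows that foliations give balance. Section 10 proves the converse and contains the main work. Section 11 proves Theorem 2, and Section 12 proves the applications. Assumption 1 is in force throughout.

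## 8. Reduction to the log-likelihood walk

Put $S_n=\ell_{X_1}+\dots+\ell_{X_n}$ and $Z_n=\int e^{S_n}d\lambda$. Let $s_n$ be the distribution of the function $S_n$ under $\lambda$. It is a random probability measure on $\mathbb R$.

Under the posterior, $u_n$ is uniform and $f_n=G_n^{-1}(u_n)$. Hence $v_n(\alpha)=\int_\alpha^1du/G_n^{-1}(u)$, so $v_n$ and $G_n$ determine each other.

**Lemma 1.** *Suppose $\pi$ is sequentially matching. Then for $\lambda$-almost every $\theta$ and all $n$, the variable $u_n(\theta)$ is uniform and independent of $\mathcal G_n$ under $P_\theta$.*

*Proof.* If $\pi(\theta)=0$, then $u_1(\theta)=0$ and $\theta$ is never covered. So $\pi>0$. For each $N$ and $\alpha$, the prior average of the coverage is exactly $1-\alpha$. The coverage therefore equals $1-\alpha$ for almost every $\theta$.

Apply this to rational $\alpha$ and to the rules "stop at $n$ on $A$, and otherwise at $m$". Here $m>n$, and $A$ ranges over a countable algebra generating $\mathcal G_n$. Outside one null set of $\theta$, we obtain
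$$P_\theta(u_m(\theta)>\alpha)=1-\alpha,\qquad P_\theta(A,\,u_n(\theta)>\alpha)=P_\theta(A,\,u_m(\theta)>\alpha).$$
Let $A_1,\dots,A_k$ be copies of $A$ on $k=\lfloor m/n\rfloor$ disjoint blocks of observations. The indicator of $\{u_m(\theta)>\alpha\}$ is symmetric in $X_1,\dots,X_m$. Its covariance with $1_A$ thus equals its covariance with $k^{-1}\sum_i1_{A_i}$, which is at most $k^{-1/2}$ in absolute value. Letting $m\to\infty$ gives $P_\theta(A,\,u_n(\theta)>\alpha)=(1-\alpha)P_\theta(A)$. ∎

**Lemma 2.** *Let $\mathcal G_n\subseteq\mathcal F_n\subseteq\sigma(X_1,\dots,X_n)$.*

1. *Suppose that, for almost every $\theta$ and all $n$, the variable $u_n(\theta)$ is uniform and independent of $\mathcal F_n$ under $P_\theta$. Then $\pi=1$ almost everywhere, and*
$$\mathbb E[Y\,h(S_n(\theta))]=\mathbb E\Big[Y\int h\,ds_n\Big] \tag{3}$$
*for all $\theta$ and $n$, all bounded $\mathcal F_n$-measurable $Y$, and all bounded Borel $h$.*
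2. *Conversely, suppose $\pi\equiv1$ and (3) holds. Then $u_n(\theta)$ is uniform and independent of $\mathcal F_n$ under every $P_\theta$, and the restriction of $P_\theta$ to $\mathcal F_n$ does not depend on $\theta$.*

*Whenever $\pi=1$ almost everywhere, $\mathcal G_n=\sigma(s_1,\dots,s_n)$.*

*Proof.* If $\pi=1$ almost everywhere, then $f_n=e^{S_n}/Z_n$ and $S_n=\log f_n-\int\log f_n\,d\lambda$ almost everywhere. So $G_n$ and $s_n$ determine each other, which is the last claim.

For part 1, take $\theta$ outside the exceptional set. Then $\pi(\theta)>0$. For all but countably many $u$, exactly one $y$ satisfies $G_n(y-)\le u\le G_n(y)$. Hence $f_n(\theta)=G_n^{-1}(u_n(\theta))$ almost surely, and $f_n(\theta)$ has conditional law $G_n$ given $\mathcal F_n$. In particular,
$$1/\pi(\theta)=\mathbb E_\theta[1/f_1(\theta)]=\mathbb E_\theta\int y^{-1}G_1(dy)=1 .$$
It follows that $S_n(\theta)$ has conditional law $e^ys_n(dy)/Z_n$ under $P_\theta$. By (1),
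$$\mathbb E[Yh(S_n(\theta))]=c^{-n}\,\mathbb E_\theta\Big[YZ_n^{-1}\int h\,ds_n\Big].$$
The same formula with $(Y\int h\,ds_n,\,1)$ in place of $(Y,h)$ gives (3). For continuous $h$, continuity and full support extend (3) to every $\theta$, and this suffices.

For part 2, (1) and (3) show that $P_\theta$ has density $c^nZ_n$ with respect to $Q$ on $\mathcal F_n$. They also show that $S_n(\theta)$ has conditional law $e^ys_n(dy)/Z_n$ under $P_\theta$. This is the posterior law of $S_n$, so $u_n(\theta)$ is conditionally uniform. ∎

Call a sequence of random continuous functions $S_n$ *balanced* if (3) holds with $\mathcal F_n=\sigma(s_1,\dots,s_n)$. Condition 2 of Theorem 1 implies condition 1, by summing over the events $\{N=n\}$. The two lemmas therefore show that conditions 1 and 2 are each equivalent to balance of the log-likelihood walk. They also identify the prior. It remains to show that balance is equivalent to condition 3.

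## 9. Existence of matching priors

### 9.1. Averaging over leaves

A *Laplacian algebra* is a unital subalgebra of the polynomials $\mathbb R[V]$ that contains $|y|^2$ and is closed under $\Delta$. It is closed under
$$\Gamma(f,g)=\langle\nabla f,\nabla g\rangle=\tfrac12\{\Delta(fg)-f\Delta g-g\Delta f\}.$$
It is graded, because $\Gamma(|y|^2/2,\cdot)$ is the Euler operator. We quote the following result.

**Theorem 5** (Mendes and Radeschi, 2020, 2023). *The basic polynomials of an equidistant foliation form a Laplacian algebra whose common level sets are the leaves. Every Laplacian algebra arises in this way.*

In particular, multiplication by a nonzero scalar maps leaves to leaves. The next lemma is a form of an argument of Christensen (1970).

**Lemma 3.** *Let $\mu,\mu'$ be probability measures on a compact metric space. Suppose $\mu(B(y,r))=v(r)$ for all $y$ and $r$. Suppose also that, for some function $w$, $\mu'(B(y,r))/w(r)\to1$ uniformly in $y$ as $r\to0$. Then $\mu=\mu'$.*

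*Proof.* Fubini's theorem gives $v(r)/w(r)\to1$. For continuous $h$, integrate $h(y)-h(y')$ over $\{d(y,y')<r\}$ with respect to $\mu\otimes\mu'$, and divide by $v(r)$. The result tends to $0$ by uniform continuity. It also tends to $\int h\,d\mu-\int h\,d\mu'$. ∎

The averaging operator in the next proof is that of Lytchak and Radeschi (2018) and Mendes and Radeschi (2020). We give details because we need it on singular leaves too.

**Lemma 4.** *Fix an equidistant foliation.*

1. *If $Y\sim U_y$ and $Z\sim U_z$, then $\langle Y,z\rangle$ and $\langle y,Z\rangle$ have the same law.*
2. *A finite complex measure is leafwise uniform if and only if its Fourier transform is basic.*

*Proof.* Let $\mathcal A$ be the algebra of basic polynomials. Let $A$ be the orthogonal projection onto $\mathcal A$, degree by degree, for the inner product $(f,g)=(f(\partial)g)(0)$.

If $f\in\mathcal A$ is homogeneous of degree $k$, the $k$-fold commutator of $\Delta$ with multiplication by $f$ is $2^kk!\,f(\partial)$. So $\mathcal A$ is invariant under multiplication by $f$ and under its adjoint $f(\partial)$. Hence $A$ commutes with both, and in particular with $\Delta$.

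The standard Gaussian integral of a polynomial $g$ is $(e^{\Delta/2}g)(0)$. Thus $fg$ and $f\,Ag$ have the same Gaussian integral for $f\in\mathcal A$. By homogeneity, they have the same integral over each sphere centred at $0$. By the Stone–Weierstrass theorem, $Ag$ is the conditional expectation of $g$ given the leaf on such a sphere.

Consequently $g\mapsto Ag(y)$ is integration against a probability measure $U'_y$ on the sphere through $y$. This measure depends only on the leaf of $y$. It is carried by that leaf, since it integrates $(f-f(y))^2$ to zero for every $f\in\mathcal A$.

The function $\int\langle y',z\rangle^kU'_y(dy')/k!$ is the reproducing kernel of the degree $k$ part of $\mathcal A$. It is therefore symmetric in $y$ and $z$. This proves part 1 for the measures $U'$.

In particular, the law of $\langle\cdot,z\rangle$ under $U'_y$ depends only on the leaf of $z$. So $U'_y$ gives equal mass to balls of equal radius centred on its own leaf. Lemma 3, with $\mu'=U_y$, gives $U'_y=U_y$.

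By part 1, the Fourier transform of $\int U_y\,\mu(dy)$ at $z$ is $\int\hat\mu\,dU_z$. Part 2 follows. ∎

By part 2, leafwise uniform measures are closed under convolution, and the standard Gaussian measure is leafwise uniform. They are also closed under multiplication by integrable basic functions.

### 9.2. Foliations give balance

**Proposition 1.** *Let $\zeta:\Theta\to V$ be continuous and map $\lambda$ to the uniform distribution on a leaf. Let $T_1,T_2,\dots$ be independent with a common leafwise uniform law, and put $Y_n=T_1+\dots+T_n$. Then the functions $S_n=\langle Y_n,\zeta(\cdot)\rangle$ are balanced.*

*Proof.* For bounded basic Borel functions $h_i$, the measure $\mathbb E[\prod_{i\le n}h_i(Y_i);\,Y_n\in\cdot\,]$ is leafwise uniform, by induction on $n$. So, given the leaves of $Y_1,\dots,Y_n$, the vector $Y_n$ is uniform on its leaf.

By Lemma 4, the conditional law of $\langle Y_n,\zeta(\theta)\rangle$ is the law of $\langle Y_n,\zeta(\cdot)\rangle$ under $\lambda$, namely $s_n$. The same lemma shows that each $s_i$ is a function of the leaf of $Y_i$. ∎

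Suppose condition 3 of Theorem 1 holds. Proposition 1 shows that each truncated walk $S^j_n=\sum_{i\le n}\ell^j_{X_i}$ is balanced. By (2), $S^j_n(\theta)\to S_n(\theta)$ in probability, and $S^j_i\to S_i$ in $L^2(\lambda)$ in probability. We can therefore pass to the limit in (3) when $h$ is continuous and $Y$ is a bounded continuous function of $s_1,\dots,s_n$. Thus condition 3 implies balance.

## 10. Construction of the foliations

### 10.1. Overview

Assume that the log-likelihood walk is balanced. Section 10.2 encodes balance in a space of power series that is stable under multiplication by the cumulant generating function. Section 10.3 separates that function into individual cumulants and spectral blocks, which reduces the problem to finite dimensions. Sections 10.4 and 10.5 produce the foliation and show that the parameter occupies one leaf.

### 10.2. Power series

Let $\mathcal K_k$ be the Banach space of continuous symmetric functions on $\Theta^k$. Give $\mathcal K=\prod_{k\ge0}\mathcal K_k$ the product topology. Identify $f_k\in\mathcal K_k$ with the polynomial $w\mapsto\int f_k\,dw^{\otimes k}$ in a finite signed measure $w$ on $\Theta$. Then $\mathcal K$ is an algebra of formal power series.

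Let $\partial_\theta$ be differentiation in the direction $\delta_\theta$, and put
$$D_k=\int\partial_\theta^k\,\lambda(d\theta),\qquad\Gamma(f,g)=\int\partial_\theta f\,\partial_\theta g\,\lambda(d\theta).$$
Each component of $fg$, $D_kf$ or $\Gamma(f,g)$ is a bounded linear or bilinear function of finitely many components of $f$ and $g$. So these operations are continuous.

Let $\mathcal W$ be the closed linear span of the series
$$\mathbb E\Big[Y\exp\int S_n\,dw\Big], \tag{4}$$
where $n\ge0$ and $Y$ is a polynomial in the variables $\int S_i^k\,d\lambda$ with $i\le n$ and $k\ge1$. Then $1\in\mathcal W$. By balance, $\mathbb E[YS_n(\theta)^k]$ does not depend on $\theta$. Hence
$$f_k(\theta,\dots,\theta)\text{ is constant in }\theta,\quad\text{for all }f\in\mathcal W\text{ and all }k. \tag{5}$$

Applying $D_k$ to (4) multiplies $Y$ by $\int S_n^k\,d\lambda$. Multiplying (4) by $\Phi=\mathbb E\exp\int\ell\,dw$ replaces $n$ by $n+1$. Both operations therefore preserve $\mathcal W$.

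Put $\mathcal B=\{f\in\mathcal K:f\mathcal W\subseteq\mathcal W\}$. This is a closed algebra. It is closed under $\Gamma$, because the double commutator $[[D_2,f],g]$ is multiplication by $2\Gamma(f,g)$. It contains $\Phi$, and hence contains
$$K=\log\Phi=K_2+K_3+\cdots .$$
The kernel of $k!K_k$ is the joint cumulant of $\ell(\theta_1),\dots,\ell(\theta_k)$. There is no linear term, since balance gives $\mathbb E\ell(\theta)=\mathbb E\int\ell\,d\lambda=0$.

### 10.3. Separating the cumulants

For an operator $R$ with a continuous symmetric kernel, put $\hat R=\frac12\int R\,dw^{\otimes2}$. Thus $K_2=\hat C$. Write $R_{(r)}$ for $R$ acting in the $r$th variable of a kernel. Then
$$\Gamma(\hat R,f_k)=\sum_{r=1}^kR_{(r)}f_k. \tag{6}$$

**Lemma 5.** *The algebra $\mathcal B$ contains every $\hat\Pi_a$. For every $j$ and $k$, it contains the $k$th cumulant of $\int\ell^j\,dw$.*

*Proof.* Let $\mathcal B^0\subseteq\mathcal B$ be the smallest $\Gamma$-closed linear space containing $K$. Let $\mathcal E=\bigoplus_{k\ge2}\mathcal E_k$ be the smallest $\Gamma$-closed linear space containing all the $K_k$. The components of elements of $\mathcal B^0$ lie in $\mathcal E$. The space $\mathcal E_k$ involves only $K_2,\dots,K_k$.

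Let $\Lambda_k\subseteq\mathcal K_k$ be the closure of the set of degree $k$ components of those elements of $\mathcal B^0$ that have no terms of lower degree. It is a linear space, and $\Gamma(\Lambda_i,\Lambda_k)\subseteq\Lambda_{i+k-2}$. We prove by induction that $K_k\in\Lambda_k$, and hence that $\mathcal E_k\subseteq\Lambda_k$.

*Step 1: degree two.* Clearly $K_2\in\Lambda_2$. By (6), $\Lambda_2$ contains $\widehat{C^i}$ for all $i\ge1$. Choose polynomials $h$ with $h(C)\to\kappa_a^{-2}\Pi_a$ in operator norm. The kernel of $Ch(C)C$ is $\langle C(\theta,\cdot),h(C)C(\cdot,\theta')\rangle$, and it converges uniformly to the kernel of $\Pi_a$. So $\hat\Pi_a\in\overline{\mathcal E_2}\subseteq\Lambda_2$.

Consequently each $\Lambda_k$ is invariant under the operators
$$\sigma_i=\sum_rC_{(r)}^i,\qquad n_a=\sum_r(\Pi_a)_{(r)} .$$
Let $e_i$ be the $i$th elementary symmetric polynomial in the commuting operators $C_{(r)}$.

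*Step 2: removing lower terms.* Fix $k\ge3$ and assume the claim in lower degrees. For $b\in\mathcal B^0$, write $b\equiv\phi$ if $b_k-\phi K_k\in\Lambda_k$, where $\phi$ is a polynomial in the $\sigma_i$. By the induction hypothesis,
$$\Gamma(b,b')_k-\Gamma(b_2,b'_k)-\Gamma(b_k,b'_2)\in\Lambda_k\qquad(b,b'\in\mathcal B^0). \tag{7}$$
Define $K^{[1]}=K$ and $K^{[i+1]}=\frac12\Gamma(K,K^{[i]})$. The quadratic part of $K^{[i]}$ is $\widehat{C^i}$. Equations (6) and (7) give
$$K^{[2]}\equiv\sigma_1,\qquad K^{[3]}\equiv\tfrac12(\sigma_1^2+\sigma_2),\qquad K^{[4]}\equiv\tfrac14(\sigma_1^3+\sigma_1\sigma_2+2\sigma_3).$$
They also give $\frac12\Gamma(K^{[2]},K^{[2]})\equiv\sigma_1\sigma_2$. Therefore
$$b^{(3)}=K^{[4]}-\tfrac12\Gamma(K^{[2]},K^{[2]})\equiv\tfrac14(\sigma_1^3-3\sigma_1\sigma_2+2\sigma_3)=\tfrac32e_3,$$
and $b^{(3)}$ has no quadratic part.

Suppose $b\equiv\phi$ has no quadratic part. Then $\Gamma(K^{[i]},b)\equiv\sigma_i\phi$, and $\Gamma(K^{[i]},\cdot)$ acts as $\sigma_i$ on the lowest component of $b$.

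For $r\ge4$, express $e_r$ as a polynomial in the $\sigma_i$ by Newton's identities. Substitute $\Gamma(K^{[i]},\cdot)$ for $\sigma_i$, in any order, and apply the resulting operator to $b^{(r-1)}$. Call the result $b^{(r)}$. Since $e_r$ vanishes in $r-1$ variables, $b^{(r)}$ has no terms of degree below $r$. Moreover $b^{(r)}\equiv\frac32e_3\cdots e_r$. Taking $r=k$ gives
$$e_3\cdots e_k\,K_k\in\Lambda_k .$$

*Step 3: removing the multiplier.* Let $I$ be a multiset of $k$ eigenvalue indices, in which $a$ occurs $r_a$ times. The operator $\Pi_I=\prod_a\binom{n_a}{r_a}$ preserves $\Lambda_k$. It is the sum of $\Pi_{a_1}\otimes\dots\otimes\Pi_{a_k}$ over the distinct orderings of $I$. On its range, $e_3\cdots e_k$ is a positive scalar. Hence $\Pi_IK_k\in\Lambda_k$.

It follows that $\Lambda_k$ contains the symmetrization of the joint cumulant of $\ell^{j_1}(\theta_1),\dots,\ell^{j_k}(\theta_k)$, for any $j_1,\dots,j_k$. Pass to the limit in $j_1$, then in $j_2$, and so on. At each stage one argument converges as in (2), while the others have moments of all orders bounded uniformly over $\Theta$. By the Cauchy–Schwarz inequality, each limit is uniform. So $K_k\in\Lambda_k$, which completes the induction.

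*Step 4: conclusion.* Let $g\in\mathcal E$ and $\eta>0$. Subtract an element of $\mathcal B^0$ to make the quadratic component smaller than $\eta$. The cubic component of the remainder lies in $\mathcal E_3\subseteq\Lambda_3$. Subtract an element with no quadratic part to make it smaller than $\eta$, and continue up to any given degree. Since $\mathcal B$ is closed, $g\in\mathcal B$.

Thus $\mathcal B$ contains each $K_k$ and each $\hat\Pi_a$. By (6), it contains each $\Pi_IK_k$. The cumulants of $\int\ell^j\,dw$ are finite linear combinations of these. ∎

### 10.4. From gradients to Laplacians

So far we have closure under $\Gamma$, whereas Theorem 5 requires closure under $\Delta$. The next lemma bridges the gap. It is a local counterpart of the fact that singular Riemannian foliations of spheres have basic mean curvature (Alexandrino and Radeschi, 2015). As in that setting, the proof compares focal points.

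**Lemma 6.** *Let $B\subseteq\mathbb R[V]$ be a unital algebra that contains $|y|^2$ and is closed under $\Gamma$. Choose $\rho=(\rho_1,\dots,\rho_k)$ from $B$ with gradients independent at some point, and with $k$ maximal. Put $\Omega=\{\det(\Gamma(\rho_i,\rho_l))\ne0\}$. Then*
$$\mathcal A=\{f\in\mathbb R[V]:\nabla f\in\operatorname{span}(\nabla\rho_1,\dots,\nabla\rho_k)\text{ on }\Omega\}$$
*is a Laplacian algebra containing $B$.*

*Proof.* Clearly $\mathcal A$ is an algebra, and it contains $B$ because $k$ is maximal. Each point of $\Omega$ has a neighbourhood in which $\rho$ is a coordinate projection with connected fibres. A polynomial lies in $\mathcal A$ exactly when it is a smooth function of $\rho$ on each such neighbourhood. If $f=h(\rho)$ locally, then
$$\Delta f=\sum_i\partial_ih(\rho)\,\Delta\rho_i+\sum_{i,l}\partial_i\partial_lh(\rho)\,\Gamma(\rho_i,\rho_l).$$
It therefore suffices to show that $\Delta F$ is locally constant along the fibres when $F\in B$.

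On such a neighbourhood, $\Gamma(\rho_i,\rho_l)$ is a function of $\rho$. So $\rho$ is a Riemannian submersion for the metric on its image whose inverse is this matrix. A geodesic that starts orthogonal to the fibres of a Riemannian submersion stays orthogonal to them and projects to a geodesic (O'Neill, 1967).

Put $J_t(y)=y+t\nabla F(y)$, and let $y$ range over a smaller, relatively compact neighbourhood of the same kind. The line $t\mapsto J_t(y)$ starts orthogonal to the fibre. The initial position and velocity of its projection depend only on $\rho(y)$. Hence, for $f\in\mathcal A$ and small $t$, the value $f(J_t(y))$ depends only on $\rho(y)$. As this value is a polynomial in $t$, the same is true for all real $t$. In particular, $\rho\circ J_t=\Psi_t\circ\rho$ for a smooth map $\Psi_t$.

Fix one local fibre $L$. The determinant defining $\Omega$, evaluated at $J_t(y)$, is a nonzero polynomial in $t$ that does not depend on $y\in L$. Let $\mathcal Z$ be its finite set of zeros. For $t\notin\mathcal Z$, define $c_l(t)$ by
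$$\sum_l\Gamma(\rho_i,\rho_l)(J_t(y))\,c_l(t)=\frac{d}{dt}\rho_i(J_t(y)).$$
These are rational functions of $t$ that do not depend on $y\in L$. Orthogonality gives
$$\nabla F(y)=\sum_lc_l(t)\nabla\rho_l(J_t(y))$$
for small $t$, and hence for all $t\notin\mathcal Z$. So $z\mapsto z-t\sum_lc_l(t)\nabla\rho_l(z)$ is a smooth left inverse of $J_t$ on $L$.

It follows that $dJ_t(y)$ maps $\ker d\rho(y)$ isomorphically onto $\ker d\rho(J_t(y))$. Thus, for $t\notin\mathcal Z$, the matrix $dJ_t(y)=I+t\nabla^2F(y)$ is singular exactly when $d\Psi_t(\rho(y))$ is. This condition does not depend on $y\in L$.

The eigenvalues of $\nabla^2F$ on $L$ are therefore confined to a fixed finite set. They are continuous and $L$ is connected, so they are constant on $L$. So is their sum $\Delta F$. ∎

### 10.5. The parameter occupies one leaf

**Proposition 2.** *Let $\zeta:\Theta\to V$ be continuous. Put $M=\zeta(\Theta)$ and $F_k(y)=\int\langle y,\zeta\rangle^kd\lambda$. Let $W\subseteq\mathbb R[V]$ be a linear space that contains $1$ and whose members are constant on $M$. Suppose $W$ is invariant under $\Delta$, under multiplication by $|y|^2$, and under every $F_k(\partial)$. Then there is an equidistant foliation such that $\zeta$ maps $\lambda$ to the uniform distribution on a leaf, and every member of $B=\{f:fW\subseteq W\}$ is basic.*

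*Proof.* The algebra $B$ is contained in $W$ and is closed under $\Gamma$. It contains $F_k$, because the $k$-fold commutator of $F_k(\partial)$ with $|y|^2$ is multiplication by $2^kk!\,F_k$. Take $\rho$ and $\mathcal A$ from Lemma 6, and take the foliation of $\mathcal A$ from Theorem 5.

We first show that $M$ is a union of leaves. Since $|y|^2\in W$, the set $M$ lies on a sphere of some radius $R$ centred at $0$. Let $y$ be on the leaf of $z\in M$. Then $|y|=R$, and $F_k(y)=F_k(z)$ for all $k$. So $\langle y,\zeta\rangle$ and $\langle z,\zeta\rangle$ have the same law under $\lambda$, and hence the same maximum $R^2$. This forces $y\in M$.

Next we show that $M$ contains only finitely many leaves. The number of connected components of a real algebraic set is bounded in terms of the ambient dimension and the degrees of its equations (Milnor, 1964). Let $b$ be such a bound for the fibres of $\rho$.

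Suppose $z_0,\dots,z_b\in M$ lie on distinct leaves. Choose $f\in\mathcal A$ taking distinct values at these points. Choose balls $O_i$ centred at $z_i$, with a common radius, so that the sets $f(O_i)$ are disjoint.

By Taylor expansion, the average of a polynomial $g$ over $O_i$ is a fixed linear combination of the numbers $\Delta^rg(z_i)$. For $g\in B$ it therefore does not depend on $i$. Applying this to polynomials in $\rho$ shows that $\rho$ maps the uniform distributions on the $O_i$ to one common measure.

That measure is absolutely continuous, since $\rho$ is a submersion off a null set. By Sard's theorem, some regular fibre of $\rho$ meets every $O_i$. This fibre lies in $\Omega$, so $f$ is constant on each of its at most $b$ components. But $f$ takes at least $b+1$ values on it, a contradiction.

Since $M$ is connected, it is a single leaf. The moment polynomials $F_k$ are basic, so the image of $\lambda$ has a basic Fourier transform. By Lemma 4, that image is uniform on $M$. ∎

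*Proof of Theorem 1.* It remains to derive condition 3 from balance. Fix $j$, and embed $\mathbb R[V_j]$ in $\mathcal K$ by $f\mapsto f(\int\zeta_j\,dw)$. This is injective because $\zeta_j(\Theta)$ spans $V_j$.

Under this embedding, $D_k$ becomes $F_k(\partial)$, where $F_k$ is defined from $\zeta_j$. In particular $D_2$ becomes $\Delta$. The polynomial $|y|^2$ corresponds to $2\sum_{a\le j}\hat\Pi_a$. Evaluating a kernel at $(\theta,\dots,\theta)$ corresponds to evaluating the polynomial at $\zeta_j(\theta)$.

By (5) and Lemma 5, the space $W=\mathcal W\cap\mathbb R[V_j]$ satisfies the hypotheses of Proposition 2. Lemma 5 also shows that the cumulants of $\langle y,\ell^j\rangle$, as polynomials in $y$, belong to $B$. They are therefore basic.

Since $\ell^j$ has an exponential moment, the law of $\langle y,\ell^j\rangle$ depends only on the leaf of $y$. By Lemma 4, the law of $\ell^j$ is leafwise uniform. ∎

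## 11. Homogeneous models

The reconstruction from a random array below follows the idea of Gromov's (1999) reconstruction theorem for metric measure spaces. Mendes and Radeschi (2023) use polarization in a related criterion for homogeneity.

*Proof of Theorem 2.* By Scheffé's lemma, injectivity and compactness, the Hellinger distance metrizes $\Theta$. Every symmetry is a Hellinger isometry.

Suppose the model is homogeneous. Take $\lambda$ invariant under the compact isometry group, and take $\pi\equiv1$. Transitivity gives full support. For a symmetry $g$, the function $\ell\circ g$ has the same law as $\ell$ under $Q$. Composing every $\ell_{X_i}$ with $g$ leaves all sizes unchanged. So, for $\mathcal H_n$-measurable $Y$, the left side of (3) does not depend on $\theta$. Averaging over $\lambda$ gives (3), and Lemma 2 gives the conditional coverage.

Conversely, suppose the conditional coverage is exact. By Lemma 2, $\pi=1$ almost everywhere, and the restriction of $P_\theta$ to $\mathcal H_n$ does not depend on $\theta$. The variables $\int(\sum_{i\in I}\ell_{X_i})^kd\lambda$, for $I\subseteq\{1,\dots,n\}$, are $\mathcal H_n$-measurable. By polarization, so are
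$$m_I=\int\prod_{i\in I}\ell_{X_i}\,d\lambda .$$

Let $\vartheta_1,\vartheta_2,\dots$ be independent with law $\lambda$. For finite $J\subset\mathbb N$, put $A^\theta_J=\mathbb E_\theta\prod_{a\in J}\ell(\vartheta_a)$, where the expectation is over $X$ only. Each $A_J^\theta$ is a bounded random variable. Given $J_1,\dots,J_n$, put $I_a=\{i:a\in J_i\}$. By Fubini's theorem, the mean of $\prod_iA^\theta_{J_i}$ is $\mathbb E_\theta\prod_am_{I_a}$. Hence the law of the array $A^\theta$ does not depend on $\theta$.

Fix $\theta$ and $\theta'$. Couple two such sequences so that $A^\theta$, computed from $(\vartheta_a)$, equals $A^{\theta'}$, computed from $(\vartheta'_a)$. Fix an outcome for which this holds and both sequences are equidistributed for $\lambda$. Let $R\subseteq\Theta^2$ be the set of subsequential limits of $(\vartheta_a,\vartheta'_a)$. It is compact, and both of its projections are onto.

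Approximating with distinct indices gives
$$\mathbb E_\theta\prod_{i=1}^k\ell(t_i)=\mathbb E_{\theta'}\prod_{i=1}^k\ell(t'_i)\qquad\text{whenever all }(t_i,t'_i)\in R, \tag{8}$$
with repetitions allowed. In particular, $\mathbb E_\theta\{\ell(t_1)-\ell(t_2)\}^2=\mathbb E_{\theta'}\{\ell(t'_1)-\ell(t'_2)\}^2$. By injectivity, $t_1=t_2$ exactly when $t'_1=t'_2$. So $R$ is the graph of a homeomorphism $g$.

By (8) and the exponential moment, $\ell\circ g$ under $P_{\theta'}$ has the law of $\ell$ under $P_\theta$. The mean function $\mathbb E_\theta\ell$ has its unique maximum at $\theta$, so $g\theta=\theta'$. Now (1) shows that $\ell\circ g$ and $\ell$ have the same law under $Q$. A second use of (1) shows that $g$ is a symmetry. ∎

## 12. Proofs deferred from Section 5

*Proof of Corollary 1.* Let $H(\theta,\theta')$ be the Hellinger affinity. By (1),
$$\int H(\theta,\theta')^n\lambda(d\theta')=c^n\,\mathbb E\Big[e^{S_n(\theta)/2}\int e^{y/2}s_n(dy)\Big].$$
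By balance, this does not depend on $\theta$. So neither does the law of $H(\theta,\cdot)$ under $\lambda$, which is the claim about balls. Lemma 3 gives uniqueness. With $\mu'$ equal to Jeffreys' prior, it also gives part 2.

For part 3, a nonzero atom of $\ell$ gives a nonzero atom $y$ of some $\ell^j$. An atom of a leafwise uniform measure lies on a finite leaf. By Lemma 4, the continuous function $y=\langle y,\zeta_j\rangle$ then takes finitely many values. Since $\Theta$ is connected, it is constant. Members of $V_j$ have $\lambda$-mean zero, so $y=0$, a contradiction. ∎

**Lemma 7.** *If $F$ is smooth and basic, then $\nabla F$ maps $U_y$ to $U_{\nabla F(y)}$.*

*Proof.* Since the Gaussian measure is leafwise uniform, so is $u(y)\,dy$ for any integrable basic $u$. By Lemma 4, the Fourier transform and its inverse send integrable basic functions to basic functions. Using radial cutoffs, we see that $f(\partial)$ preserves smooth basic functions when $f$ is a basic polynomial. Hence
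$$f(\nabla F)=\lim_{t\to0}e^{-F/t}f(t\partial)e^{F/t}$$
is basic. So $\nabla F$ maps each leaf into a leaf.

Let $a$ be real, continuous, basic and compactly supported, and put $u_t=ae^{iF/t}$. The autocorrelation $R_t(z)=\int u_t(y+z)\overline{u_t(y)}\,dy$ has Fourier transform $|\hat u_t|^2$, so it is basic. Therefore
$$\lim_{t\to0}R_t(tz)=\int e^{i\langle z,\nabla F(y)\rangle}a(y)^2dy$$
is basic in $z$. By Lemma 4, the image of $a^2dy$ under $\nabla F$ is leafwise uniform.

Finally, normalize $a^2dy$ and shrink its support to one leaf. Lemma 4 shows that leafwise uniformity passes to weak limits, and the claim follows. ∎

*Proof of Theorem 3.* Here $Q=P_{\bar\theta}$. Put $\zeta(\theta)=\Sigma^{-1/2}(\theta-\bar\theta)$ and $T=\Sigma^{1/2}(X-\mathbb E X)$. Then $\ell=\langle T,\zeta\rangle+b$ for a deterministic function $b$ with $\int b\,d\lambda=0$.

If a sequentially matching prior exists, then $\mathbb E\ell=0$, so $b=0$. The map $y\mapsto\langle y,\zeta\rangle$ is then an isometry from $\mathbb R^p$ onto the last $V_j$. It sends $T$ to $\ell$ and $\zeta(\theta)$ to $\zeta_j(\theta)$. Theorem 1 gives the foliation.

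Conversely, suppose the foliation exists. By Lemma 4, $\mathbb E e^{\langle T,\zeta(\theta)\rangle}$ is constant in $\theta$. By (1), so is $\mathbb Ee^{\ell(\theta)}$. Hence $b=0$, and Proposition 1 gives balance. This proves part 1.

In the normal model, $T\sim N(0,\Sigma)$ under $Q$. If this law is leafwise uniform, then $y^{\mathsf T}\Sigma y$ is basic. By closure under $\Gamma$, so is $y^{\mathsf T}h(\Sigma)y$ for every polynomial $h$. In particular $F(y)=\frac12y^{\mathsf T}\Sigma^{1/2}y$ is basic. By Lemma 7, $\theta-\bar\theta=\nabla F(\zeta(\theta))$ is uniform on a leaf.

Conversely, translate so that $\bar\theta=0$, and suppose $\lambda$ is uniform on a leaf. Then $|\theta|$ is constant, $\ell(\theta)=\langle X,\theta\rangle$, and $Q=N(0,I)$ is leafwise uniform. Proposition 1 applies.

For credible balls, put $Y_n=X_1+\dots+X_n$ and now let $F(y)=\log\int e^{\langle y,\theta\rangle}\lambda(d\theta)$. This function is basic, and the posterior mean is $\nabla F(Y_n)$. As $|\theta|$ is constant, the credible balls are upper level sets of $\langle\nabla F(Y_n),\cdot\rangle$.

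Let $Y\sim U_y$ and $\vartheta\sim\lambda$. By Lemma 7, $sY+t\nabla F(Y)$ is uniform on the leaf of $sy+t\nabla F(y)$, for all real $s,t$. Lemma 4 and the Cramér–Wold theorem give, for each $\theta\in\Theta$,
$$\big(\langle Y,\theta\rangle,\langle\nabla F(Y),\theta\rangle\big)\overset{d}{=}\big(\langle y,\vartheta\rangle,\langle\nabla F(y),\vartheta\rangle\big).$$
Tilt both laws by the exponential of the first coordinate. On the left, the second coordinate then has the $P_\theta$-law of $\langle\nabla F(Y_n),\theta\rangle$ given that $Y_n$ is on the leaf of $y$. On the right, it has its posterior law given $Y_n=y$. These laws agree for every $y$ on the leaf, so the coverage is exact. ∎

*Proof of Theorem 4.* For $m\ge11$, the formula for $p$ gives $p>4(m+1)$ and $d>m(m+1)/2+3$.

The forms $y^{\mathsf T}E_iy$ are harmonic and satisfy $\Gamma(y^{\mathsf T}E_iy,y^{\mathsf T}E_ky)=4\delta_{ik}|y|^2$. Together with $|y|^2$, they generate a Laplacian algebra, which is that of the Clifford foliation of Radeschi (2014). The set $\Theta$ is one of its leaves. At $\theta\in\Theta$ the vectors $\theta,E_0\theta,\dots,E_m\theta$ are orthonormal, so $\dim\Theta=d$.

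Decompose $\theta=(u,v)$ along the two eigenspaces of $E_0$. The constraints say that $|u|^2=|v|^2=1/2$ and that $v$ is orthogonal to $E_1u,\dots,E_mu$. So $\Theta$ is a bundle of positive-dimensional spheres over a sphere. It is therefore connected. It contains $(u,-v)$ along with $(u,v)$, and every $u$ and every $v$ of the required length occurs, so it spans $\mathbb R^p$. Also $\Theta=-\Theta$. Theorem 3 now gives sequential matching.

We claim that a symmetric matrix $S$ with $\theta^{\mathsf T}S\theta=0$ on $\Theta$ lies in the span of the $E_i$. The normal space of the cone over $\Theta$ is spanned by the $E_i\theta$. Hence $S\theta=\sum_ia_i(\theta)E_i\theta$ for smooth functions $a_i$ on the punctured cone.

Differentiating shows that $S-\sum_ia_i(\theta)E_i$ maps the tangent space of the cone into its normal space. Its rank is thus at most $2(m+1)$. So $\sum_i\{a_i(\theta)-a_i(\theta')\}E_i$ has rank at most $4(m+1)<p$. Its square is $|a(\theta)-a(\theta')|^2I$, and hence $a$ is constant. Since $\Theta$ spans $\mathbb R^p$, the claim follows.

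A symmetry preserves Hellinger distance, and therefore Euclidean distance. So the symmetries are exactly the restrictions of the orthogonal maps that preserve $\Theta$, and they form a compact Lie group. By the claim, this group acts on the span of the $E_i$ by conjugation, which gives a homomorphism to $O(m+1)$.

The kernel consists of orthogonal matrices commuting with all the $E_i$. By irreducibility and Schur's lemma, the commutant is $\mathbb R$, $\mathbb C$ or $\mathbb H$. So the kernel has dimension at most $3$, and the symmetry group has dimension at most $m(m+1)/2+3$. Since $p\ge2^{m/2}$, this is $O(\log^2d)$. ∎
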